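\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Asi}{\Phi_n}
\newcommand{\Aef}{\Phi^*_n}
\newcommand{\Ainf}{\Phi^\infty_n}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\qedm}{\hfill$\blacksquare$}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Average Entropy Functions Without the Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the joint entropies of $n$ discrete variables over subsets of equal size gives a region $\Aef$ whose closure is known to be the Shannon cone $\Asi$. We determine on which rays the closure can be dropped. For finite alphabets, a ray of $\Asi$ lies in $\Aef$ entirely, or lies in it far from the origin but not near it, or meets it in at most countably many points. The case is decided by the position of the first nonzero second difference and by whether the next one vanishes. The third case comes from Dehn's theorem on tilings by squares. We also classify the rays for countable alphabets. Finally, if the nonzero second differences are confined to $d$ given consecutive positions among $2,\ldots,n-2$, we show that the least positive entropy per variable is between $\log(n/d)-12$ and $2\log(n/d)+9$ bits.
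\end{abstract}

\section{Introduction}
Let $\mathbf{X}=(X_1,\ldots,X_n)$, $n\ge3$, be a discrete random vector, and write $X_\alpha=(X_i)_{i\in\alpha}$ for $\alpha\subseteq\mathcal{N}=\{1,\ldots,n\}$. Its average entropy function is $\h=(h_1,\ldots,h_n)$, where
\[
h_j=\binom{n}{j}^{-1}\sum_{|\alpha|=j}H(X_\alpha).
\]
Entropies are in bits and $\log=\log_2$. We denote by $\Aef$ the set of these vectors for finite alphabets, and by $\Ainf\supseteq\Aef$ the set for countable alphabets with finite entropies.

\begin{definition}
Let $\uu_k=(1,2,\ldots,k,\ldots,k)\in\mathbb{R}^n$. Every $\h\in\mathbb{R}^n$ has a unique expansion
\begin{equation}
\h=\sum_{k=1}^n a_k\uu_k,\qquad a_k=2h_k-h_{k-1}-h_{k+1},
\end{equation}
with $h_0=0$ and $h_{n+1}=h_n$. We call $k$ a \emph{corner} of $\h$ if $a_k>0$.
\end{definition}

After averaging, the Shannon-type inequalities define the cone $\Asi=\{\h: a_1,\ldots,a_n\ge0\}$. Chen, He, Jiang and Wang \cite{CHJW} proved that the closure of $\Aef$ is $\Asi$, by realizing $(\log q)\uu_k$ with a Reed-Solomon code over a field of size $q>n$. Closed regions with less symmetry were later studied in \cite{CY14,LLC}.

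The closure cannot simply be omitted. For $n=3$, the vector $a\uu_2$ is realized only if $2^a$ is an integer \cite{ZY97}, and in general the realizable multiples of $\uu_k$, $1<k<n$, correspond to orthogonal arrays of index one \cite{CCB}. Further results concern faces of the unaveraged Shannon cone for three variables \cite{M06,CY12,TT}, its two-dimensional faces for four variables \cite{LCC}, and most recently its two-dimensional matroidal faces for any $n$ \cite{HC}.

We treat every ray of $\Asi$, and thus faces of every dimension. No symmetry of the distribution is assumed.

\begin{theorem}\label{th:main}
Let $\h\in\Asi$ be nonzero with first corner $k$, and let $T=\{t>0: t\h\in\Aef\}$.
\begin{itemize}
\item[(a)] If $k=1$ or $k=n$, then $T=(0,\infty)$.
\item[(b)] If $1<k<n$ and $a_{k+1}>0$, then $T$ contains all sufficiently large $t$ and no sufficiently small $t$.
\item[(c)] If $1<k<n$ and $a_{k+1}=0$, then $T$ is at most countable.
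\end{itemize}
The same holds for $\Ainf$, with $a_{k+1}$ replaced by $a_{k+1}+a_n$ in (b) and (c).
\end{theorem}

Part (a) is essentially due to Mat\'u\v{s} \cite{M07}. It confines the problem to the facet $a_1=0$, where the variables are pairwise independent. The next two theorems give quantitative necessary and sufficient conditions there.

\begin{theorem}\label{th:conv}
Let $\h\in\Ainf$ with $a_1=0$. Then
\begin{itemize}
\item[(a)] $h_1-a_n\le\frac{n-1}{2}h_1^2$, and $a_n=0$ implies $\h\in\Aef$.
\end{itemize}
Suppose in addition that, for some $2\le k\le l<n$,
\begin{equation}\label{eq:hyp}
a_1=\cdots=a_{k-1}=a_{l+1}=0,\quad a_k+\cdots+a_l>0,
\end{equation}
and put $d=l-k+1$. Then:
\begin{itemize}
\item[(b)] $a_k+\cdots+a_l\ge\log\frac{n-k+1}{d}$.
\item[(c)] If $l\le n-2$, then $h_1\ge\log(n/d)-12$.
\item[(d)] If $l=k\le n-2$, then $a_k\ge\log\max\{k+1,n-k+1\}$.
\item[(e)] If $l=k$ and $\h\in\Aef$, then $2^{ma_k}$ is rational for some integer $m\ge1$.
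\end{itemize}
\end{theorem}

\begin{theorem}\label{th:ach}
There is an absolute constant $c$ such that, with $L=3\log n+c$, the following hold for every $\h\in\Asi$ whose first corner $k$ satisfies $1<k<n$.
\begin{itemize}
\item[(a)] If $a_k\ge L$ and $a_{k+1}\ge L$, then $\h\in\Aef$.
\item[(b)] If $a_k\ge L$ and $a_n\ge L$, then $\h\in\Ainf$.
\end{itemize}
Moreover, for any $2\le k\le l\le n-2$ and $d=l-k+1$:
\begin{itemize}
\item[(c)] Some nonzero $\h\in\Aef$ has all its corners in $[k,l]$ and $h_1\le2\log(n/d)+9$.
\end{itemize}
\end{theorem}

For a uniformly distributed codeword, parts (b)--(d) of Theorem~\ref{th:conv} correspond to the bounds of Plotkin, of Friedman and Bierbrauer \cite{F,Bi}, and of Bush \cite{Bu}. Analogues for secret sharing are in \cite{CCX,BGK}. Those results bound the alphabet size. Theorem~\ref{th:conv} bounds the Shannon entropy, which can be small over an arbitrarily large alphabet, and it leaves the coefficients after $a_{l+1}$ free. Theorem~\ref{th:ach}(c) is a standard use of algebraic geometry codes, included to show that Theorem~\ref{th:conv}(c) has the right order.

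\section{Proof of the Theorems}
In Subsections A--E, $\mathbf{X}$ realizes $\h\in\Ainf$, and $\mu_i$ is the law of $X_i$. Values of probability zero are discarded. For $j<n$, the coefficient $a_j$ is the average of $I(X_i;X_{i'}|X_\alpha)$ over $|\alpha|=j-1$ and distinct $i,i'\notin\alpha$. The coefficient $a_n$ is the average of $H(X_i|X_{\mathcal{N}\setminus i})$. So if a coefficient vanishes, all the terms being averaged vanish. Also,
\begin{equation}\label{eq:slope}
h_j-h_{j-1}=a_j+\cdots+a_n .
\end{equation}
In particular, \eqref{eq:hyp} gives $h_k=kh_1$, so that $\mathbf{X}$ is $k$-wise independent.

\subsection{Pairwise Independence}
Let $z_j$ be a most likely value of $X_j$ and $\epsilon_j=\Pr(X_j\ne z_j)$. Then $H(X_j)\ge2\epsilon_j$. This follows from concavity of the binary entropy if $\epsilon_j\le1/2$, and from $H(X_j)\ge-\log(1-\epsilon_j)$ otherwise.

Fix $i$, put $\epsilon=\sum_{j\ne i}\epsilon_j$, and suppose $\epsilon<1$. By pairwise independence, the event that $X_j=z_j$ for all $j\ne i$ has probability at least $1-\epsilon$ given any value of $X_i$. Using auxiliary randomness, choose a subevent for which this conditional probability is always exactly $1-\epsilon$. On the subevent, $X_i$ has law $\mu_i$ and the other variables are constant. Hence
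\[
H(X_i|X_{\mathcal{N}\setminus i})\ge(1-\epsilon)H(X_i),
\]
which is also trivially true for $\epsilon\ge1$. Averaging over $i$ gives
\[
h_1-a_n\le\frac1{2n}\sum_{i\ne j}H(X_i)H(X_j)\le\frac{n-1}{2}h_1^2 .
\]

Next choose finite sets $F_j$ with $\sum_j\Pr(X_j\notin F_j)<1$. By the same union bound, each value of $X_i$ occurs together with some tuple in $\prod_{j\ne i}F_j$. If $a_n=0$, the tuple determines the value, so $X_i$ has finite support. This proves Theorem~\ref{th:conv}(a).

\subsection{A Vanishing Coefficient Gives a Common Variable}
The case $l=1$ of the following lemma is a form of the double Markov property; compare \cite[Lemma III.11]{HC}.

\begin{lemma}\label{lem:W}
Let $a_{l+1}=0$, where $1\le l<n$. There is a variable $W$ that is a function of $X_\alpha$ for every $|\alpha|=l$, and given which any $\min\{l+2,n\}$ of the $X_i$ are independent. Moreover,
\begin{equation}\label{eq:mass}
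a_1+\cdots+a_l=\frac1n\sum_iI(X_i;W).
\end{equation}
\end{lemma}

\emph{Proof:} If $l=n-1$, take $W=\mathbf{X}$. Otherwise fix $\gamma\subseteq\mathcal{N}$ with $|\gamma|=l+2$. Any two coordinates of $X_\gamma$ are independent given the other $l$. Join two points of the support of $X_\gamma$ if they differ in one coordinate, and let $W_\gamma$ be the connected component containing $X_\gamma$.

The conditional law $\nu_i$ of $X_i$ given the rest of $X_\gamma$ is unchanged along an edge in direction $i$. By conditional independence, it is also unchanged along an edge in any other direction. It is therefore constant on a component. Changing one coordinate at a time, we see that the component is the product of the supports of the $\nu_i$, and that its conditional law is $\prod_i\nu_i$.

If two support points differ only in coordinates $i,j$, conditional independence supplies a support point adjacent to both. Thus $W_\gamma$ is a function of any $l$ coordinates in $\gamma$.

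Now let $\beta=\gamma\cap\gamma'$ have size $l+1$. As a function of $X_\beta$, the variable $W_{\gamma'}$ does not change when one coordinate changes within the support. Given $W_\gamma$, the support of $X_\beta$ is a product set, so $W_{\gamma'}$ is constant on it. By symmetry, $W_\gamma$ and $W_{\gamma'}$ determine each other. Any two $(l+2)$-sets are linked by such exchanges, so one $W$ serves for all of them.

Finally, $H(X_i|X_\alpha)=H(X_i|W)$ for $|\alpha|=l$ and $i\notin\alpha$. Averaging this and using \eqref{eq:slope} gives \eqref{eq:mass}. \qedm

\subsection{The Boxes}
Assume \eqref{eq:hyp} in Subsections C--E. By \eqref{eq:mass}, $W$ is not constant. Let $S_i(w)$ be the support of $X_i$ given $W=w$, and put $s_i(w)=\mu_i(S_i(w))$. For $|\alpha|=l$, every tuple in $\prod_{i\in\alpha}S_i(w)$ occurs together with $w$, and it determines $W$. Therefore
\begin{equation}\label{eq:box}
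\{W=w\}=\bigcap_{i\in\alpha}\{X_i\in S_i(w)\},\qquad|\alpha|=l.
\end{equation}

\begin{lemma}\label{lem:side}
For every $w$ and every $\gamma\subseteq\mathcal{N}$ of size $N>l$,
\[
\frac1N\sum_{i\in\gamma}s_i(w)\le\frac{d}{N-k+1}.
\]
\end{lemma}

\emph{Proof:} The events $A_i=\{X_i\in S_i(w)\}$, $i\in\gamma$, are $k$-wise independent. By \eqref{eq:box}, all of them occur as soon as $l$ do. Condition on $k-2$ of them. The other $m=N-k+2$ remain pairwise independent, with probabilities $s_i$. The number $Z$ of these that occur satisfies $Z\le d$ or $Z=m$, so $\E(Z-d)(Z-m)\ge0$. With $\lambda=\E Z$, this gives
\[
(\lambda-d)(m-\lambda)\le\operatorname{Var}Z=\sum s_i(1-s_i)\le\frac{\lambda(m-\lambda)}m .
\]
If $\lambda=m$, these $m$ events are certain, so all the $A_i$ are mutually independent. Some $A_j$ is uncertain, because $W$ is not constant. Then exactly $N-1\ge l$ events occur with positive probability, which is impossible.

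Hence $\lambda<m$, and cancelling $m-\lambda$ gives $\lambda/m\le d/(m-1)$. Average over the choice of the $k-2$ events. \qedm

The divergence from $\mu_i$ of a law supported on $S_i(w)$ is at least $-\log s_i(w)$. So $I(X_i;W)\ge-\E\log s_i(W)$. Theorem~\ref{th:conv}(b) now follows from \eqref{eq:mass}, Jensen's inequality and Lemma~\ref{lem:side} with $N=n$.

We also need a packing inequality. Suppose $l\le n-2$ and $|\gamma|=l+2$. Enlarge each box $\prod_{i\in\gamma}S_i(w)$ by allowing at most one coordinate to lie outside $S_i(w)$. A point in the enlargements for $w$ and $w'$ has $l$ coordinates in $S_i(w)\cap S_i(w')$, which forces $w=w'$. Taking the product measure of these disjoint sets, we obtain
\begin{equation}\label{eq:pack}
\sum_w\Bigl(\prod_{i\in\gamma}s_i(w)\Bigr)\Bigl(1+\sum_{i\in\gamma}\frac{1-s_i(w)}{s_i(w)}\Bigr)\le1 .
\end{equation}

\subsection{An Isolated First Corner}
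Let $l=k$. By \eqref{eq:box} and $k$-wise independence, $\Pr(W=w)=\prod_{i\in\alpha}s_i(w)$ for every $|\alpha|=k$. Since $k<n$, all $s_i(w)$ equal a common number $s(w)$. Averaging $H(X_\alpha)=H(W)+\sum_{i\in\alpha}H(X_i|W)$ and using $h_k=kh_1$ and \eqref{eq:mass}, we get $H(W)=ka_k$. Thus
\begin{equation}\label{eq:ak}
\Pr(W=w)=s(w)^k,\quad a_k=-\sum_ws(w)^k\log s(w).
\end{equation}

To prove Theorem~\ref{th:conv}(e), let the alphabets be finite. Fix $w_0$ and values $x_i\in S_i(w_0)$ for $3\le i\le k$. Let $\mathcal{W}$ be the set of $w$ with $x_i\in S_i(w)$ for all these $i$. Every tuple $(x_1,\ldots,x_k)$ has positive probability. So by \eqref{eq:box}, the sets $S_1(w)\times S_2(w)$, $w\in\mathcal{W}$, partition the product of the first two alphabets. Measured by $\mu_1$ and $\mu_2$, this is a tiling of a unit square by squares of side $s(w)$, although the sides need not be intervals.

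We apply the standard linear-algebra proof of Dehn's theorem \cite{D}. If $s(w_0)$ were irrational, there would be a $\mathbb{Q}$-linear map $\phi:\mathbb{R}\to\mathbb{R}$ with $\phi(1)=0$ and $\phi(s(w_0))=1$. Summing $\phi(\mu_1(x_1))\phi(\mu_2(x_2))$ over the finitely many pairs $(x_1,x_2)$ would give
\[
0=\phi(1)^2=\sum_{w\in\mathcal{W}}\phi(s(w))^2\ge1 .
\]
So every $s(w)$ is rational, and \eqref{eq:ak} proves (e).

For (d), allow countable alphabets again and let $k\le n-2$. In view of (b), it remains to prove $a_k\ge\log K$, where $K=k+1\ge3$. Write $s=s(W)$ and $t=Ks$. Lemma~\ref{lem:side} gives $s\le1/3$, so $2\max\{1,t\}\le K-1$. Hence
\[
t-1-\ln t=\int_1^t\frac{y-1}{y}\,dy\ge\frac{(t-1)^2}{K-1},
\]
that is, $\ln t\le\frac{K}{K-1}(1-s)(Ks-1)$. By \eqref{eq:ak}, inequality \eqref{eq:pack} says exactly that $\E[(1-s)(Ks-1)]\le0$. Therefore $\E\ln t\le0$, and $a_k=-\E\log s\ge\log K$.

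\subsection{A Spectral Bound for Entropy}
The argument of \cite{F,Bi} works in $L^2$, where rare symbols can dominate the norm while carrying little entropy. We remove the words with too few likely symbols, and show that this creates little low-degree spectrum.

\begin{lemma}\label{lem:spec}
Let $X_1,\ldots,X_N$ be $(N-g)$-wise independent, $1\le g<N$, with joint law $P$ and product of marginals $\mu$. If $\mu(\operatorname{supp}P)\le g/N$, then
\[
\frac1N\sum_iH(X_i)\ge\log\frac Ng-10 .
\]
\end{lemma}

\emph{Proof:} We may assume that $R=N/g\ge2^{10}$. Put
\[
\rho=\frac1{\ln R},\quad Y(x)=\sum_i\min\{\mu_i(x_i),\rho\},\quad M=\E_PY .
\]
We claim that $M\le32g$. Suppose not. Some $N-g$ of the summands of $Y$ have total mean at least $M/2$. They are independent and lie in $[0,\rho]$, so the Chernoff bound gives
\[
P(Y<M/4)\le e^{-M/(16\rho)}<R^{-2g}.
\]
Choose a finite set $F\subseteq\{Y\ge M/4\}$ with $P(F)=1-\epsilon$ and $\epsilon\le R^{-2g}$. Define $f=(P/\mu)\mathbf{1}_F\in L^2(\mu)$.

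Let $\Pi_i$ be the orthogonal projection that averages coordinate $i$ under $\mu_i$, and let $\Pi_\beta=\prod_{i\in\beta}\Pi_i$. We use the orthogonal (Efron-Stein) decomposition
\[
f=\sum_\alpha f_\alpha,\qquad f_\alpha=\prod_{i\in\alpha}(I-\Pi_i)\prod_{i\notin\alpha}\Pi_i\,f .
\]
For $|\beta|=g$, independence gives $\Pi_\beta(P/\mu)=1$. So $\Pi_\beta f$ lies in $[0,1]$ and has mean $1-\epsilon$. Its variance is therefore at most $\epsilon$:
\[
\sum_{\alpha\ne\emptyset,\ \alpha\cap\beta=\emptyset}\|f_\alpha\|^2\le\epsilon .
\]
Summing over $\beta$, and adding $\|f_\emptyset\|^2\le1$, we find
\[
\sum_{|\alpha|\le N-g}\|f_\alpha\|^2\le1+\binom Ng\epsilon\le1+(eR)^gR^{-2g}\le2 .
\]
By Cauchy-Schwarz and the hypothesis on the support, $\|f\|^2\ge(1-\epsilon)^2R\ge R/2$. Consequently
\begin{align*}
\sum_i\|\Pi_if\|^2&=\sum_\alpha(N-|\alpha|)\|f_\alpha\|^2\\
&\le g\|f\|^2+2N\le5g\|f\|^2 .
\end{align*}
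On the other hand $f\ge0$, so dropping the cross terms of $(\Pi_if)^2$ gives
\[
\sum_i\|\Pi_if\|^2\ge\sum_x\mu(x)f(x)^2\sum_i\mu_i(x_i)\ge\frac M4\|f\|^2 .
\]
Thus $M\le20g$, a contradiction. The claim follows.

Put $z=R/32\ge32$. For $0<p\le1$,
\[
\ln(1/p)\ge\ln z+1-z\min\{p,\rho\}.
\]
For $p\le\rho$ this is $\ln(zp)\le zp-1$. For $p>\rho$ the right side is at most zero, since $(1+\ln z)\ln(32z)\le z$ when $z\ge32$. Substitute $p=\mu_i(X_i)$, take expectations and average over $i$. As $zM/N\le1$, the average entropy is at least $\log z=\log R-5$ bits. \qedm

Now let $l\le n-2$, $|\gamma|=N=l+2$ and $g=N-k=d+1$. For every $w$, Lemma~\ref{lem:side} gives
\[
\sum_{i\in\gamma}(1-s_i(w))\ge\frac{2N}{d+2}\ge\frac Ng .
\]
By \eqref{eq:pack}, the support of $X_\gamma$ has product measure at most $g/N$. Applying Lemma~\ref{lem:spec} and averaging over $\gamma$, we obtain $h_1\ge\log\frac{l+2}{2d}-10$. Part (b) gives $h_1\ge\log\frac{n-k+1}{d}$. One of $l+2$ and $n-k+1$ is at least $n/2$, and (c) follows. This proves Theorem~\ref{th:conv}. \qedm

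\subsection{Constructions}
Both $\Aef$ and $\Ainf$ are closed under addition, by taking independent vectors. Both contain all nonnegative multiples of $\uu_1$ and $\uu_n$. For a prime power $q\ge n$, let $\mathcal{C}_j(q)$ be the Reed-Solomon code of polynomials of degree less than $j$, evaluated at $n$ fixed points of $\GF(q)$.

\begin{lemma}\label{lem:switch}
Let $\mathbf{V}$ have average entropy function $\mathbf{v}$, and let $0\le k<n$. Suppose that $J\in\{k,\ldots,n\}$ is a function of $V_\alpha$ for every $|\alpha|=k+1$. Given $\mathbf{V}$, draw $\mathbf{Z}$ uniformly from $\mathcal{C}_J(q)$. Then the variables $(V_i,Z_i)$ have average entropy function
\[
\mathbf{v}+\log q\sum_j\Pr(J=j)\,\uu_j .
\]
\end{lemma}

\emph{Proof:} If $|\alpha|\le k$, then $Z_\alpha$ is uniform and independent of $\mathbf{V}$. If $|\alpha|>k$, then $V_\alpha$ determines $J$. In both cases $H(Z_\alpha|V_\alpha)=\E\min\{|\alpha|,J\}\log q$. \qedm

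Put $b=\lceil\log n\rceil$ and take $c\ge5$, so that $L\ge3b+2$. Note that for any $\sigma\ge0$ there is a power of two $q_\sigma\ge n$ with $0\le\log q_\sigma-\sigma\le b$.

\emph{Proof of Theorem~\ref{th:ach}(a):} We use two nonuniform laws on $\mathcal{C}_{k+1}(q)$. Laws of these kinds appear in \cite{M06,HC}.

First, give the coefficient of degree $k$ any law, of entropy $\theta\in[0,\log q]$, and choose the other coefficients uniformly and independently. Any $k$ coordinates are uniform, and any $k+1$ determine the polynomial. This realizes
\begin{equation}\label{eq:A}
(\log q-\theta)\uu_k+\theta\uu_{k+1}.
\end{equation}

Second, give $X_1$ any law, of entropy $\log q-n\eta$, and complete it to a codeword uniformly. Any $k$ other coordinates are uniform and independent of $X_1$. So $h_j=j(\log q-\eta)$ for $j\le k$, and $h_j=(k+1)\log q-n\eta$ for $j>k$. This realizes
\begin{equation}\label{eq:B}
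(n-k-1)\eta\,\uu_k+\bigl(\log q-(n-k)\eta\bigr)\uu_{k+1}
\end{equation}
for $0\le n\eta\le\log q$. The two coefficients sum to $\log q-\eta$.

Let $\sigma=\sum_{j>k+1}a_j$. Let $J$ equal $j$ with probability $a_j/\log q_\sigma$ for $j>k+1$, and equal $k+1$ otherwise. Encode $J$ as the top coefficient in \eqref{eq:A} over $\GF(2^b)$, and apply Lemma~\ref{lem:switch} with $q_\sigma$. The result has the required coefficients beyond $k+1$. Its coefficients at $k$ and $k+1$ sum to at most $2b$.

It remains to realize $a'\uu_k+a''\uu_{k+1}$, where $a',a''\ge L-2b$ and
\[
x:=a'+a''-b\ge2L-3b\ge3\log n+2c-3 .
\]
By Ingham's theorem \cite{I}, the interval $[y,y+y^{2/3}]$ contains a prime for all sufficiently large $y$. Taking $y=2^x$ and $c$ large, we find a prime $p\ge n$ with
\[
0\le\eta:=\log p-x\le2y^{-1/3}\le1/n .
\]
Use \eqref{eq:B} with this $\eta$ over $\GF(2^b)$. The two coefficients still missing are at least $L-3b\ge0$, and they sum to $x+\eta=\log p$. They are supplied by \eqref{eq:A} over $\GF(p)$. \qedm

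\emph{Proof of Theorem~\ref{th:ach}(b):} Let $q=2^{b+1}$, and fix $\mathcal{B}\subset\GF(q)$ of size $n$. Draw $\mathbf{Y}^1,\mathbf{Y}^2,\ldots$ uniformly from $\mathcal{C}_k(q)$, up to and including the first time $\tau$ at which the word is not a constant word with value in $\mathcal{B}$. After time $\tau$, draw uniformly from $\GF(q)^n$. Let $\tau_i\ge\tau$ be the first $t$ with $Y_i^t\notin\mathcal{B}$, so that $\E\tau_i\le2$. Put
\[
V_i=(Y_i^1,\ldots,Y_i^{\tau_i}),\qquad W=(\mathbf{Y}^1,\ldots,\mathbf{Y}^\tau).
\]
At each step any $k$ coordinates are uniform given the past, so $\mathbf{V}$ is $k$-wise independent. Any $k$ of the $V_i$ reveal $W$, by interpolating one word at a time. Given $W$, all the $V_i$ are independent. In units of $\log q$,
\[
H(V_i)=\E\tau_i,\quad H(W)=k\E\tau,\quad H(V_i|W)=\E(\tau_i-\tau).
\]
Hence $\mathbf{V}$ realizes $v'\uu_k+v''\uu_n$, where $v'=\E\tau\log q$ and $v''=\E(\tau_1-\tau)\log q$ are at most $2b+2$.

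Any law on at most $n$ outcomes is the law of a function of $W$. Indeed, a value of $W$ of length $t$ has mass $q^{-kt}$, while $\Pr(\tau>t)=n^tq^{-kt}$ is at least $n$ times as large. List the values by increasing length, and assign each to an outcome with the largest unfilled probability. The unfilled probabilities sum to the unassigned mass, so the current value always fits. In the limit every outcome is filled exactly.

Let $\sigma=a_k+\cdots+a_{n-1}-v'$. Choose $J$ as a function of $W$ so that $\Pr(J=j)\log q_\sigma$ equals $a_k-v'$ for $j=k$ and $a_j$ for $k<j<n$, with the remaining probability on $J=n$. Lemma~\ref{lem:switch} gives the required coefficients below $n$, and a coefficient at most $3b+2\le a_n$ at $n$. Add a multiple of $\uu_n$. \qedm

\emph{Proof of Theorem~\ref{th:ach}(c):} For $d\le5$, use $\mathcal{C}_k(2^b)$. For $d\ge6$, let $r\le18n/d$ be a power of two with $r\ge1+8n/d$.

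Garcia and Stichtenoth \cite{GS} constructed function fields $F_1\subset F_2\subset\cdots$ over $\GF(r^2)$ with these properties: $F_1$ is rational, each step is Galois of degree $r$, $F_m$ has genus at most $r^m$, and $r^2-r$ rational places of $F_1$ split completely throughout. The steps can be refined to steps of degree two. So for every power of two $D$ there is a field of degree $D$ over $F_1$ with at least $(r^2-r)D$ rational places. By the Hurwitz formula, its genus $g$ is at most $1+rD$.

Take the least $D$ with $(r^2-r)D>n$. Either $D=1$ and $g=0$, or $rD\le2n/(r-1)\le d/4$. In both cases $2g\le d-1$. Evaluate a uniform element of the Riemann-Roch space of $(l-1)Q$, with $Q$ a rational place, at $n$ other rational places. Any $l$ values determine the element. Any $k$ values are uniform by the Riemann-Roch theorem, since $l-1-k\ge2g-1$. Thus the corners lie in $[k,l]$, and $h_1=2\log r\le2\log(n/d)+9$. \qedm

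\subsection{Proof of Theorem~\ref{th:main}}
The case $k=n$ is realized by independent variables. For $k=1$ we use time sharing as in \cite{M07}. Let $J=j$ with probability $a_j/\log q$ for $j\ge2$, and $J=0$ otherwise. For large $q$ we have $H(J)\le a_1$. Apply Lemma~\ref{lem:switch} with $V_i=J$ and with $0$ in place of $k$, and add $(a_1-H(J))\uu_1$. This works for every $t\h$, which proves (a).

Let $1<k<n$. Since $h_1-a_n\ge a_k>0$, Theorem~\ref{th:conv}(a) excludes all small $t$ from both regions. If $a_{k+1}>0$, Theorem~\ref{th:ach}(a) realizes all large $t$. If $a_{k+1}=0$, Theorem~\ref{th:conv}(e) leaves only countably many values of $ta_k$ for $t\h\in\Aef$.

For $\Ainf$, Theorem~\ref{th:ach}(b) realizes all large $t$ when $a_n>0$. When $a_n=0$, the two regions agree on the ray by Theorem~\ref{th:conv}(a). \qedm

\section{Discussion}
The cases of Theorem~\ref{th:main} depend only on the set of corners, so they classify the $2^n$ faces of $\Asi$. For finite alphabets, $2^{n-1}+2$ faces, counting the origin, have their relative interior in $\Aef$. Another $2^{n-2}-1$ have gaps, but contain a translate of themselves that lies in $\Aef$. In each of the remaining $2^{n-2}-1$, the realizable points have relative measure zero. The two equations $a_1=a_3=0$ already define a face of the last kind.

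Theorem~\ref{th:conv} also shows that the Reed-Solomon points of \cite{CHJW} can hardly be shrunk. An isolated first corner $2\le k\le n-2$ must have $a_k\ge\log(n/2+1)$, whatever the later coefficients are, and a field of size $(1+o(1))n$ is within $1+o(1)$ bits of this. The restriction $l\le n-2$ in (c) and (d) is necessary, because the binary parity-check code realizes $\uu_{n-1}$. Equality holds in (b) for $q$-ary simplex codes, with $k=2$ and $d=(n-1)/q$. Part (b) with $k=d=2$ shows that the order $\log n$ of $L$ in Theorem~\ref{th:ach}(a) cannot be reduced.

Unlike on an extreme ray, $2^{a_k}$ need not be an integer in Theorem~\ref{th:conv}(e). For $2\le k\le n-2$, apply Lemma~\ref{lem:switch} to a uniform $\mathbf{V}\in\mathcal{C}_k(q)$, with $J=k$ if $\mathbf{V}=0$ and $J=n$ otherwise. This gives $a_{k+1}=0$ and $a_k=(1+q^{-k})\log q$.

We have not described $\Aef$ point by point. That would decide whether $\log(n-1)\,\uu_2\in\Aef$, which is equivalent to the existence of a projective plane of order $n-1$. The factor of two between Theorem~\ref{th:conv}(c) and Theorem~\ref{th:ach}(c) is also left open.

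\end{document}
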